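\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,booktabs,tabularx}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Icom}{I_{\mathrm{com}}}
\newcommand{\Iobs}{I_{\mathrm{obs}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[A global square-root law for accelerated EM]
{A Global Square-Root Law for Accelerated Expectation--Maximization}
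\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 62F10, 90C26; Secondary 14P10, 65B99, 65K10}
\keywords{EM algorithm, momentum, spectral gap, nonconvex acceleration,
\L ojasiewicz inequality, Lipschitz selection}

\begin{document}

\begin{abstract}
Near a nondegenerate maximizer, momentum reduces the cost of the
expectation--maximization (EM) algorithm from $1/\lambda$ to
$1/\sqrt\lambda$ steps per digit, where $\lambda$ is the spectral gap of the
linearized EM map. The neighbourhood in which this analysis applies shrinks
with $\lambda$.

We prove that the square-root law holds globally for smooth models, without
concavity or nondegeneracy. Restarted momentum with a weak, randomly centred
quadratic penalty guarantees in $O(N\log N)$ steps the progress that EM
guarantees in $N^2$ steps. The constants depend on the dimension and on
smoothness bounds, but not on the observed information being well conditioned.

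This yields a monotone accelerator with no tuning parameters. On a compact
parameter set it finds a point with score at most $\gamma$ in
$\gamma^{-1/2-o(1)}$ expected steps, where EM may need $\gamma^{-1}$. Under a
Polyak--\L ojasiewicz inequality with constant $\lambda$ it reaches accuracy
$\delta$ in $\lambda^{-1/2-o(1)}\log(1/\delta)$ expected steps, the global
stage included. At singular maximizers it squares the \L ojasiewicz rate of
EM, up to logarithms. The results apply equally to gradient descent on smooth
nonconvex functions.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The EM algorithm \cite{DLR} is the standard way to fit models with latent
variables. Its steps are cheap and never lower the likelihood, but it needs
very many of them when most of the information about the parameter is missing.

Near a nondegenerate maximizer this slowness is well understood. It is measured
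by the least eigenvalue $\lambda$ of $\cG=\Icom^{-1}\Iobs$, which Wang
\cite{Wang} calls the relaxation operator. EM contracts by the factor
$1-\lambda$, and a suitable momentum improves the factor to $1-\sqrt\lambda$.
However, the contraction radius obtained in \cite{Wang} is proportional to
$\lambda$, the time needed to enter that ball is only shown to be finite, and
the case $\lambda=0$ is excluded. The analysis therefore says least when
acceleration is needed most. Nesterov's global theory \cite{Nesterov} does not
fill the gap, because latent-variable likelihoods are rarely concave.

We show that the square-root law is global and that smoothness suffices for it.
As long as the score exceeds $\eps$, an EM step raises the log-likelihood by at
least a multiple of $\eps^2$. So $O(N^2)$ steps either gain $\eps^2N^2$ or meet
a point where the score is $O(\eps)$. Our main theorem obtains the same
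alternative from $O(N\log N)$ momentum steps, from any starting point in a
compact set. The three complexity bounds in the abstract follow from it.

The proof finds a substitute for convexity. For a convex function $F$ with
minimizer $\theta^*$, the analysis of momentum uses the Lipschitz field
$V(\theta)=\theta-\theta^*$, which satisfies
$\ip{\nabla F}{V}\ge F-F(\theta^*)$. We show that after a random linear tilt,
\emph{every} polynomial has a comparable field near each of its level sets,
apart from boundedly many exceptional levels. The field is as small as in the
strongly convex case, and the bounds depend only on the degree and the
dimension. Taylor expansion transfers this to smooth likelihoods.

\medskip\noindent\emph{Relation to prior work.}
The extrapolation schemes of \cite{VR,ZAL} are widely used to speed up EM, but
we know of no global accelerated rate for them. For gradient methods,
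square-root rates under growth conditions are known for convex functions
\cite{ADR,RdA}, and acceleration persists under relaxations of convexity such
as quasar-convexity and aiming conditions \cite{HSS,GW,Hermant}. Under the
Polyak--\L ojasiewicz inequality alone, acceleration is known locally
\cite{KW,FY}. For semialgebraic objectives, constant momentum is known to reach
gradient norm $\gamma$ in $O(\gamma^{-1})$ steps \cite{JLL}.

The dimension-free bounds for accelerated nonconvex methods are
$\gamma^{-7/4}$ and, with Lipschitz third derivatives, $\gamma^{-5/3}$, up to
logarithms \cite{CDHS1,LiLin}. The full square-root law fails in that setting.
Deterministic first-order methods need $\gamma^{-8/5}$ steps however smooth the
function is \cite{CDHS2}, and Polyak--\L ojasiewicz functions with Lipschitz
gradient need order $1/\lambda$ steps \cite{YFL}. We fix the dimension and the
parameter set, so these lower bounds do not apply.

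Several ingredients are borrowed. Adding a proximal term before accelerating is
the idea of Catalyst \cite{Catalyst}. Restarts and undamped momentum appear in
\cite{OC,SCF}, and the virial identity is classical in mechanics. Generic tilts
are known to give quadratic growth at local minimizers of semialgebraic
functions \cite{DIL}. Lipschitz fields adapted to singular sets go back to
Mostowski \cite{Mostowski} and Parusi\'nski \cite{Parusinski}. The passage from
polynomials to smooth functions follows Yomdin \cite{Yomdin}. We use two deep
results as black boxes, the finiteness principle of Fefferman and Shvartsman
\cite{FS} and the subanalytic preparation theorem \cite{Parusinski,LR}. Both
are stated in Section~\ref{sec:fields}.

\medskip\noindent\emph{Organization of the paper.}
Section~\ref{sec:setup} defines the accelerator and states the results.
Sections~\ref{sec:fields} and~\ref{sec:energy} present the geometric and the
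dynamical ingredient. Section~\ref{sec:convergence} derives the complexity
bounds, and Section~\ref{sec:discussion} discusses their limits. The main
theorem and its ingredients are proved in Appendix~\ref{app:proofs}.

\section{Setup and Main Results}\label{sec:setup}

\subsection{Framework and regularity assumptions}

Let $\Theta\subset\bbR^d$ be open, and let $\ell$ be the observed
log-likelihood. Let $Q(\theta'\mid\theta)$ be the expectation of the
complete-data log-likelihood at $\theta'$ under the posterior at $\theta$. The
EM map $T\colon\Theta\to\Theta$ sends $\theta$ to a maximizer of
$Q(\cdot\mid\theta)$. A \emph{step} is one evaluation of $T$. At every
$\theta\in\Theta$ put
\[
 \Icom(\theta)=-\nabla^2_{\theta'}Q(\theta'\mid\theta)\big|_{\theta'=\theta},
 \qquad \Iobs(\theta)=-\nabla^2\ell(\theta).
\]
We write $|\cdot|$ for the Euclidean norm and fix a compact set
$K\subset\Theta$.

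\begin{assumption}[Smooth likelihood]\label{ass:smooth}
The function $\ell$ is $C^\infty$ on $\Theta$.
\end{assumption}

\begin{assumption}[Regular M-step]\label{ass:step}
For some $A\ge1$, the set $K'=\{\theta:\dist(\theta,K)\le 2/A\}$ lies in
$\Theta$, and on $K'$:
\begin{enumerate}[label=(\alph*)]
\item $\Icom$ is $A$-Lipschitz, $A^{-1}I\preceq\Icom\preceq AI$, and
 $\Iobs\preceq\Icom$;
\item $\ell(T(\theta))\ge\ell(\theta)+A^{-1}|\nabla\ell(\theta)|^2$;
\item $|T(\theta)-\theta-\Icom(\theta)^{-1}\nabla\ell(\theta)|
 \le A|\nabla\ell(\theta)|^2$ whenever $|\nabla\ell(\theta)|\le 1/A$.
\end{enumerate}
\end{assumption}

The matrix $\Iobs$ may be singular or indefinite, and there may be any number
of stationary points. Assumption~\ref{ass:step} collects standard properties of
EM.

\begin{lemma}[Regular models]\label{lem:regular}
Suppose that $\ell$ is smooth, $Q$ is $C^3$, $\Icom$ is positive definite, and
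$T$ is continuous and fixes every stationary point of $\ell$. Then
Assumption~\ref{ass:step} holds for every compact $K\subset\Theta$.
\end{lemma}

Both assumptions are in force from now on. The results involve an arbitrary
number $\eta>0$. Unless stated otherwise, the positive constants $c,C,N_0$
depend only on $d$, $\eta$, $A$, the diameter of $K$, and bounds on $K'$ for
$\ell$ and its derivatives up to a finite order determined by $d$ and $\eta$.

\subsection{The anchored accelerator}

Given $\theta_0\in\Theta$, an integer $N\ge1$ and $\eps>0$, draw $u$ uniformly
from the open unit ball $U\subset\bbR^d$. The \emph{anchor} is
$b=\theta_0+\eps N^2u$. Set
\begin{equation}\label{eq:FS}
 F(\theta)=-\ell(\theta)+\frac{|\theta-b|^2}{2N^2},\qquad
 S(\theta)=T(\theta)-\frac1{N^2}\,\Icom(\theta)^{-1}(\theta-b).
\end{equation}
To first order, $S$ is the EM map under a weak Gaussian prior centred at $b$.

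\begin{definition}[Flights and runs]
A \emph{flight} of length $N$ from $\phi_0$ sets $v_0=0$ and iterates
\[
 y_k=\phi_k+v_k,\qquad \phi_{k+1}=S(y_k),\qquad v_{k+1}=\phi_{k+1}-\phi_k,
 \qquad 0\le k<N.
\]
It stops early if a point falls outside $\Theta$. It returns a point
$\phi_k\in\Theta$ with the least value of $F$.

An \emph{$(N,\eps)$-run} from $\theta_0$ draws one anchor and performs
successive flights. The first starts at $\theta_0$, and each later one starts
at the point returned by its predecessor. The run \emph{visits} $T(\theta_0)$
and all the points $\phi_k,y_k\in\Theta$ of its flights.
\end{definition}

A flight is thus the momentum iteration of \cite{Wang}, applied to $S$ with
momentum coefficient one. We remove the parameters $N$ and $\eps$ by sampling
scales.

\begin{definition}[Anchored accelerator]
The accelerator repeats the following \emph{turn} from its current iterate
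$\theta$. If $T(\theta)=\theta$, the turn visits only $\theta$. Otherwise:
\begin{enumerate}
\item Draw an integer $i\ge1$ with probability proportional to $2^{-i}i^{-5}$,
 and put $N=2^i$.
\item For each integer $h$ with $|h|\le2i$, perform an $(N,\eps)$-run of $i^2$
 flights from $\theta$, with $\eps=2^h|T(\theta)-\theta|$.
\item Move to a visited point of highest likelihood.
\end{enumerate}
\end{definition}

The likelihood of the iterates never decreases. Each step costs one EM update,
one application of $\Icom^{-1}$ and a bounded number of likelihood evaluations.
The method stores a bounded number of vectors and never uses $\Iobs$.

\subsection{Main theorems}

\begin{theorem}[Global square-root law]\label{thm:main}
For every $\eta>0$ there are $C$ and $N_0$ with the following property. Let
$\theta_0\in K$, $N\ge N_0$ and $0<\eps\le N^{-2-\eta}$. With probability at
least $1/2$, an $(N,\eps)$-run from $\theta_0$ visits, within $C\log N$
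flights, a point $y$ such that either
\begin{equation}\label{eq:gain}
 \ell(y)\ge\ell(\theta_0)+\eps^2N^2,
\end{equation}
or
\begin{equation}\label{eq:stat}
 |\nabla\ell(y)|\le10\eps,\qquad |\ell(y)-\ell(\theta_0)|\le\eps^2N^2,\qquad
 |y-\theta_0|\le 1/A.
\end{equation}
\end{theorem}

The restriction on $\eps$ is close to the natural one. On a constant slope
$\eps$, $N^2$ EM steps travel a distance of order $\eps N^2$, and $K$ is
bounded.

In the next two theorems we stop counting steps if an iterate leaves $K$. This
never happens when $K$ contains $\{\ell\ge\ell(\theta_0)\}$.

\begin{theorem}[Accelerated global stage]\label{thm:global}
Let $\eta>0$, $\theta_0\in K$ and $0<\gamma<1$. The expected number of steps
until the accelerator started at $\theta_0$ visits a point $y\in K'$ with
\[
 |\nabla\ell(y)|\le\gamma,\qquad \ell(y)\ge\ell(\theta_0)-\gamma
\]
is at most $C\gamma^{-1/2-\eta}$.
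\end{theorem}

\begin{theorem}[Accelerated rates, regular and singular]\label{thm:rates}
Let $\theta_0\in K$, $\ell^*\in\bbR$ and $t_0=\ell^*-\ell(\theta_0)>0$. Suppose
that, for some $0<\lambda\le1/2$ and $1/2\le\sigma<1$,
\begin{equation}\label{eq:loj}
 |\nabla\ell|^2\ge\lambda(\ell^*-\ell)^{2\sigma}
 \quad\text{on }\{\theta\in K':0<\ell^*-\ell(\theta)\le2t_0\}.
\end{equation}
For $0<\delta\le1/2$, let $\tau_\delta$ be the number of steps until the
accelerator started at $\theta_0$ reaches $\ell\ge\ell^*-\delta$.
\begin{enumerate}[label=(\roman*)]
\item If $\sigma=1/2$, then for every $\eta>0$,
\[
 \bbE\,\tau_\delta\le C\lambda^{-1/2-\eta}
 +C\lambda^{-1/2}\log^5(1/\lambda)\,\log(1/\delta),
\]
where $C$ does not depend on $\lambda$.
\item If $\sigma>1/2$, then
$\bbE\,\tau_\delta\le C\delta^{-(2\sigma-1)/2}\log^5(1/\delta)$, where $C$ also
depends on $\lambda$ and $\sigma$.
\end{enumerate}
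\end{theorem}

For EM itself, \eqref{eq:loj} and Assumption~\ref{ass:step}(b) give the
classical bounds $O(\lambda^{-1}\log(1/\delta))$ and
$O(\delta^{-(2\sigma-1)})$. Theorem~\ref{thm:rates} replaces $\lambda^{-1}$ and
$\delta^{-(2\sigma-1)}$ by their square roots. Near a nondegenerate maximizer,
\eqref{eq:loj} holds with $\sigma=1/2$ and $\lambda$ comparable to the least
eigenvalue of $\cG$. If $\ell$ is analytic, \L ojasiewicz's inequality gives
\eqref{eq:loj} at every level $\ell^*$, for some $\sigma<1$ and small $t_0$.
The set of maximizers may be singular and need not be discrete.

\begin{remark}[Uniformity in the sample]
Suppose the complete data form a full exponential family with natural parameter
$\theta$ and log-partition function $\Psi$, and average $\ell$ over the
observations. Then $\Icom=\nabla^2\Psi$ and
$\nabla\Psi(T(\theta))=\nabla\Psi(\theta)+\nabla\ell(\theta)$. Hence $A$
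depends only on $\Psi$, $K$ and a bound on the score near $K$. For Gaussian
mixtures with observations in a fixed bounded set, the constants in
Theorems~\ref{thm:main}, \ref{thm:global} and~\ref{thm:rates}(i) are therefore
independent of the sample and its size. They do not deteriorate as components
overlap.
\end{remark}

\begin{remark}[Gradient descent]
If $\Theta=\bbR^d$ and $\nabla\ell$ is $L$-Lipschitz, then
$T(\theta)=\theta+\nabla\ell(\theta)/L$ satisfies Assumption~\ref{ass:step}
with $\Icom=LI$. The proofs use only the two assumptions, so the three theorems
hold for any such smooth objective.
\end{remark}

\section{Transverse Fields: The Effect of a Random Tilt}\label{sec:fields}

Moving the anchor changes $F$ by an affine function. For a polynomial $g$ on
$\bbR^d$ we therefore study the tilts $g_u(z)=g(z)-\ip uz$.

\begin{proposition}[Transverse fields]\label{prop:tilt}
For all $d$ and $D$ there is $\Lambda\ge1$ with the following property. Let $g$
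be a polynomial on $\bbR^d$ of degree at most $D$, and let $e_0>0$. For all $u$
in a subset of $U$ of at least half its volume, there is a nonempty set
$\Sigma\subset\bbR$ of at most $\Lambda$ points such that, whenever
\[
 e_0\le e\le\Lambda^{-1}\min\{1,\dist(s,\Sigma)\},
\]
the band $\{z:|z|\le5,\ |g_u(z)-s|\le e\}$ carries a vector field $V$ with
\begin{equation}\label{eq:field}
 \ip{\nabla g_u}{V}\ge e,\qquad |V|\le\Lambda\sqrt e,\qquad
 \Lip(V)\le\Lambda.
\end{equation}
\end{proposition}

There is no bound on the coefficients of $g$. This is why the constants of
Theorem~\ref{thm:main} do not depend on conditioning. The tilt cannot be
omitted: for $g(z)=z^4$, $u=0$ and $s$ comparable to $e$, the first inequality
forces $|V|$ to be of order at least $e^{1/4}$.

The proof, in Appendix~\ref{app:tilt}, first reduces the problem to finitely
many points.

\begin{theorem}[Fefferman and Shvartsman {\cite[Theorem 1.1]{FS}}]
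\label{thm:FS}
Assign to each point $z$ of a metric space a nonempty compact convex set
$\Gamma(z)\subset\bbR^d$. Suppose that on every subset of at most $2^d$ points
there is an $L$-Lipschitz map $V$ with $V(z)\in\Gamma(z)$. Then there is such a
map on the whole space with Lipschitz constant at most $C_dL$, where $C_d$
depends only on $d$.
\end{theorem}

So if a band carries no good field, some $2^d$ of its points carry none. We
choose these points as semialgebraic functions of the tilt and the level. Their
own derivatives then turn out to form a good field, which is a contradiction.

The derivatives are controlled by the next theorem. Here \emph{subanalytic}
means globally subanalytic. This class contains the semialgebraic sets and is
closed under first-order definitions. Subanalytic sets have null boundary, and
subanalytic functions are $C^1$ off a closed null set. From a subanalytic
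family of nonempty sets one can choose a point subanalytically \cite{vdD}.

\begin{theorem}[Preparation \cite{Parusinski,LR}; see {\cite[Theorem 2.4]{CM}}]
\label{thm:prep}
Let finitely many subanalytic functions be given on a subanalytic set
$X\subset\bbR^n\times\bbR$, with points $(\xi,s)$. Then $X$ is a finite
disjoint union of subanalytic pieces of two kinds. A thin piece is the graph of
a function of $\xi$. A fat piece is the region strictly between two such
graphs over a common base, either of which may be replaced by $\pm\infty$. Each
fat piece has a subanalytic centre $\kappa(\xi)$, whose graph misses the piece,
such that every given function has the form
\[
 \psi_0\cdot\Upsilon(\psi_1,\dots,\psi_k),\qquad
 \psi_j=\alpha_j(\xi)\,|s-\kappa(\xi)|^{q_j}.
\]
Here the $\alpha_j$ are subanalytic, the $q_j$ are rational, the map
$(\psi_1,\dots,\psi_k)$ is bounded, and $\Upsilon$ is analytic and nonvanishing
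near the closure of its image.
\end{theorem}

\begin{lemma}[Derivative bounds in families]\label{lem:deriv}
For finitely many subanalytic functions $\varphi$ on
$X\subset\bbR^n\times\bbR$ there is a constant $C$, depending only on these
functions, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item For each $\xi$ there is a nonempty set $\Sigma(\xi)$ of at most $C$ reals
such that, if $(\xi,s)\in X$ and $s\notin\Sigma(\xi)$, then each
$\varphi(\xi,\cdot)$ is defined and $C^1$ near $s$, and
\[
 |\partial_s\varphi|\le C|\varphi|/\dist(s,\Sigma(\xi)).
\]
\item Suppose $\xi=(\xi',u)$ with $u\in U$. There are a subanalytic map
$\zeta\colon X\to\bbR^d$ and, for each $\xi'$, a set $U(\xi')\subset U$ of at
least half the volume of $U$, such that the following holds at all
$(\xi',u,s)\in X$ with $u\in U(\xi')$ and $s\notin\Sigma(\xi',u)$. The map
$\zeta$ is locally constant in $s$, each $\varphi(\xi',\cdot,\cdot)$ is defined
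and $C^1$ near $(u,s)$, and
\[
 |\nabla_u\varphi+\zeta\,\partial_s\varphi|\le C|\varphi|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:prep}. By compactness, $|\nabla\Upsilon|\le C|\Upsilon|$
on the relevant set. So if a derivation $\cD$ satisfies
$|\cD\psi_j|\le C|\psi_j|$ for all $j$, then $|\cD\varphi|\le C'|\varphi|$.

(i) Let $\Sigma(\xi)$ consist of $0$ and the values at $\xi$ of all the centres
and of all the functions whose graphs define the pieces. A point of $X$ with
$s\notin\Sigma(\xi)$ lies in a fat piece. There $\cD=(s-\kappa)\partial_s$
satisfies $\cD\psi_j=q_j\psi_j$, and $|s-\kappa|\ge\dist(s,\Sigma(\xi))$.

(ii) Put $\zeta=\nabla_u\kappa$ on each fat piece where this gradient exists,
and $\zeta=0$ elsewhere. Fix $\xi'$. Off a null set of $u$, every base that
contains $(\xi',u)$ also contains $(\xi',u')$ for $u'$ near $u$, and all the
functions on it are $C^1$ in $u'$.

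Apply (i) to each coefficient $\alpha_j$, with the coordinate $u_l$ as last
variable. On every line parallel to the $l$-th axis, the set where
$|\partial_{u_l}\alpha_j|>R|\alpha_j|$ has length at most $2C^2/R$. By Fubini's
theorem there is $R$, independent of $\xi'$, such that all these sets together
occupy less than half of $U$. Let $U(\xi')$ be what remains after removing them
and the null set. The derivation $\cD=\partial_{u_l}+\zeta_l\partial_s$
annihilates $s-\kappa$. Hence $|\cD\psi_j|\le R|\psi_j|$ for $u\in U(\xi')$.
\end{proof}

\section{Energy Law and Virial Estimate for a Flight}\label{sec:energy}

A flight imitates a frictionless particle released from rest. If its potential
energy never falls by much, then its speed stays small. Its momentum in the
direction of a Lipschitz field $V$ can then change only slowly, which is
impossible if the force has a large component against $V$. The following
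proposition is the discrete form of this argument. It is proved in
Appendix~\ref{app:flight}.

\begin{proposition}[Flight estimate]\label{prop:flight}
For all $A_1,\Lambda\ge1$ there is $c=c(A_1,\Lambda)>0$ with the following
property. Consider a flight of length $N$ from $\phi_0$. Let $t>0$ with
$N\sqrt t\le1$, and suppose that the closed ball $B$ of radius $N\sqrt t$ about
$\phi_0$ lies in $\Theta$. Put $\cB=\{y\in B:|F(y)-F(\phi_0)|\le t\}$, and
assume:
\begin{enumerate}[label=(\alph*)]
\item On $B$, the second and third derivatives of $F$ have norm at most $A_1$,
and $M$ is an $A_1$-Lipschitz field of symmetric matrices with
$A_1^{-1}I\preceq M\preceq A_1I$ and $\nabla^2F\preceq\frac98M$.
\item Every point $y=y_k$ of the flight that lies in $\cB$ satisfies
\begin{equation}\label{eq:regular}
\begin{aligned}
 |S(y)-y+M(y)^{-1}\nabla F(y)|&\le A_1|\nabla F(y)|^2,\\
 F(S(y))&\le F(y)-A_1^{-1}|\nabla F(y)|^2.
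\end{aligned}
\end{equation}
\item There is a field $V$ on $\cB$ with $\ip{\nabla F}V\ge t$,
$|V|\le\Lambda N\sqrt t$ and $\Lip(V)\le\Lambda$.
\end{enumerate}
Then the flight returns a point where $F\le F(\phi_0)-ct$.
\end{proposition}

We will take $M=\Icom$. The bound $\nabla^2F\preceq\frac98M$ then comes from
the missing-information inequality $\Iobs\preceq\Icom$. It keeps undamped
momentum stable at the full EM step length.

\section{Convergence Analysis: Global Stage and Accelerated Rates}
\label{sec:convergence}

This section deduces Theorems~\ref{thm:global} and~\ref{thm:rates} from
Theorem~\ref{thm:main}.

\subsection{Progress in one turn}

Call a turn from $\theta$ \emph{$(N,\eps)$-successful} if it raises $\ell$ by
at least $\eps^2N^2/4$, or visits a point satisfying \eqref{eq:stat} with
$\theta_0=\theta$.

\begin{lemma}[One turn]\label{lem:turn}
Let $\theta\in K$, let $N\ge N_0$ be a power of two, and let
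$0<\eps\le N^{-2-\eta}$. A turn from $\theta$ is $(N,\eps)$-successful with
probability at least $c/(N\log^5N)$.
\end{lemma}

\begin{proof}
Every turn visits $\theta$ and $T(\theta)$. If $|\nabla\ell(\theta)|\le10\eps$,
then $\theta$ satisfies \eqref{eq:stat}. If
$|\nabla\ell(\theta)|\ge\sqrt A\,\eps N$, then $T(\theta)$ satisfies
\eqref{eq:gain}. In the remaining case, Assumption~\ref{ass:step} gives
$\eps N^{-2}\le|T(\theta)-\theta|\le\eps N^2$ once $N_0$ is large. With
probability at least $c/(N\log^5N)$ the turn draws $i=\log_2N$. One of its runs
then has a parameter in $(\eps/2,\eps]$, and that run has $i^2\ge C\log N$
flights. Apply Theorem~\ref{thm:main} to it.
\end{proof}

We use two counting facts. First, a turn with index $i$ takes at most
$1+(4i+1)i^22^i$ steps. This bound has finite mean, and $i$ is independent of
the earlier turns. So the expected number of steps is at most an absolute
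constant times the expected number of turns.

Second, suppose each turn is given a type before it starts. If turns of some
type succeed with conditional probability at least $p$, and at most $n$ of them
can succeed, then the expected number of turns of that type is at most $n/p$.

\subsection{The global stage}

Let $\cZ(\gamma)$ be the set of levels $s$ for which some $y$ with
$\dist(y,K)\le1/A$ has $|\nabla\ell(y)|\le\gamma$ and $|\ell(y)-s|\le\gamma$.
The next lemma is a case of Yomdin's quantitative Sard theorem \cite{Yomdin}.
We include a proof, using the curve of least gradient as in \cite{Kurdyka}.

\begin{lemma}[Nearly critical levels]\label{lem:sard}
For $0<\gamma\le1$, the set $\cZ(\gamma)$ is covered by $C\gamma^{-\eta}$
intervals of length $\gamma$.
\end{lemma}

\begin{proof}
Let $D=\lceil d/\eta\rceil$. For a polynomial $P$ of degree at most $D$ and a
value $s$ that it takes on the closed unit ball, choose semialgebraically a
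point $z(P,s)$ of the ball minimizing $|\nabla P|$ subject to $P=s$.
Differentiating the constraint gives $\ip{\nabla P}{\partial_sz}=1$. By
Lemma~\ref{lem:deriv}(i), there is a set $\Sigma$ of at most $C$ points with
$\dist(P(z),\Sigma)\le C|\nabla P(z)|$ throughout the ball. By scaling, the
same holds on any smaller ball.

Cover $\{\dist(\cdot,K)\le1/A\}$ by $C\gamma^{-\eta}$ balls of radius
$\gamma^{\eta/d}/A$ centred in that set. On each of them, the Taylor polynomial
of degree $D$ approximates $\ell$ in $C^1$ within $C\gamma$. Hence
$\cZ(\gamma)$ lies within $C\gamma$ of a set of $C\gamma^{-\eta}$ points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Put $\gamma_j=2^{-j}$ and $\eps_j=\gamma_j/10$. Let $N_j$ be the largest power
of two with $\eps_j\le N_j^{-2-\eta}$. Then
\[
 c\gamma_j^{1+\eta}\le\eps_j^2N_j^2\le\gamma_j,\qquad
 N_j\log^5N_j\le C\gamma_j^{-1/2}.
\]
Fix $j_0\ge1$ with $N_{j_0}\ge N_0$, and let $J\ge j_0$ be least with
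$\gamma_J\le\gamma$. The type of a turn from $\theta$ is the least
$j\in[j_0,J]$ with $\ell(\theta)\notin\cZ(\gamma_j)$, or $J$ if there is none.
For a turn of type $j$, success means $(N_j,\eps_j)$-success.

If such a turn succeeds through \eqref{eq:stat}, then
$\ell(\theta)\in\cZ(\gamma_j)$. So $j=J$, and the required point has been
visited. Every other success raises $\ell$ by at least $c\gamma_j^{1+\eta}$.

For $j>j_0$, a turn of type $j$ starts at a level in $\cZ(\gamma_{j-1})$. The
levels never decrease, so Lemma~\ref{lem:sard} allows at most
$C\gamma_j^{-2\eta}$ successes of type $j$. There are at most $C$ successes of
type $j_0$, because $\ell$ is bounded on $K$. By Lemma~\ref{lem:turn}, the
expected number of turns is at most
\[
 C\sum_{j=j_0}^J\gamma_j^{-1/2-2\eta}\le C\gamma^{-1/2-2\eta}.
\]
Replace $\eta$ by $\eta/2$. The count includes the whole of the last turn.
\end{proof}

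\subsection{Two-stage convergence at the accelerated rate}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Consider an iterate $\theta\in K$ with gap $t=\ell^*-\ell(\theta)\in(0,1]$. By
monotonicity, $t\le t_0$. Put $\eps=c_1\sqrt\lambda\,t^\sigma$, and let $N$ be
the power of two with $t/16<\eps^2N^2\le t/4$. We fix $c_1\le1/20$ so small
that $N\ge N_0$. Then $N$ is comparable to $\lambda^{-1/2}t^{1/2-\sigma}$, and
\[
 \eps N^{2+\eta}\le C\sqrt t\,\bigl(\lambda^{-1/2}t^{1/2-\sigma}\bigr)^{1+\eta}.
\]
The right side is at most $1$ when $t$ is below a threshold $t_1\in(0,1)$. In
case (i) we may take $t_1=c\lambda^{1+\eta}\le\lambda$. In case (ii) we fix
$\eta$ with $(\sigma-\frac12)(1+\eta)<\frac12$, and $t_1$ depends on $\lambda$
and $\sigma$.

\emph{First stage.} If $t_0>t_1$, apply Theorem~\ref{thm:global} with
$\gamma=\min\{t_1,\sqrt\lambda\,t_1^\sigma\}$. The point it provides has gap at
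most $t_0+\gamma\le2t_0$. By \eqref{eq:loj} its gap is then at most $t_1$, and
so is the gap of the next iterate. The expected cost is
$C\lambda^{-(1+\eta)(1/2+\eta)}$ in case (i), and a constant in case (ii).

\emph{Second stage.} Let $t\le t_1$. A point satisfying \eqref{eq:stat} would
have gap in $[3t/4,5t/4]$ and score at most $\frac12\sqrt\lambda\,t^\sigma$,
which contradicts \eqref{eq:loj}. So by Lemma~\ref{lem:turn}, with probability
at least $c/(N\log^5N)$ a turn multiplies the gap by at most $63/64$. Give the
turn type $j$ if $(63/64)^{j+1}<t\le(63/64)^j$. Each type has at most one
success.

In case (i) there are $O(\log(1/\delta))$ types with $t>\delta$, and each costs
$O(\lambda^{-1/2}\log^5(1/\lambda))$ expected steps. In case (ii) the values of
$N$ grow geometrically with the type, and the costs sum to
$O(\delta^{1/2-\sigma}\log^5(1/\delta))$. Add the two stages and, in case (i),
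rename $\eta$.
\end{proof}

\subsection{Sharpness and comparison with earlier bounds}

Ordinary momentum cannot improve the exponent $1/2$, even in one dimension. Let
the latent variable be $N(\theta,1)$. Observe it with independent Gaussian
noise of variance $1/\lambda-1$, and let the observation be $0$. Then
$\ell(\theta)=-\lambda\theta^2/2$ up to a constant, and
$T(\theta)=(1-\lambda)\theta$. The assumptions hold uniformly in
$\lambda\le1/2$.

Start at $\theta_0=\theta_{-1}=1$ and iterate
$\theta_{k+1}=T(\theta_k+\beta_k(\theta_k-\theta_{k-1}))$ with any
$|\beta_k|\le1$. As long as $\lambda k(k+1)\le1/2$, induction gives
\[
 |\theta_k-\theta_{k-1}|\le2\lambda k,\qquad |\theta_k-1|\le\lambda k(k+1).
\]
So reaching score $\gamma=\lambda/2$, or a quarter of the initial gap, takes at
least order $\lambda^{-1/2}$ steps. Plain EM takes order $\lambda^{-1}$ steps.
Table~\ref{tab:comparison} sets our bounds beside earlier ones.

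\begin{table}[htbp]
\centering\small
\caption{Steps to reach likelihood gap $\delta$ or score $\gamma$, up to
logarithms. Our constants depend on the dimension.}
\label{tab:comparison}
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{\textwidth}{@{}l>{\raggedright\arraybackslash}Xll@{}}
\toprule
Analysis & Hypothesis besides smoothness & Scope & Steps\\
\midrule
Plain EM & \eqref{eq:loj} & global &
 $\lambda^{-1}$, $\delta^{-(2\sigma-1)}$\\
\cite{Wang} & nondegenerate maximizer & local & $\lambda^{-1/2}$\\
\cite{KW,FY} & \eqref{eq:loj} with $\sigma=1/2$ & local & $\lambda^{-1/2}$\\
\cite{RdA} & concavity and growth & global &
 $\lambda^{-1/2}$, $\delta^{-(2\sigma-1)/2}$\\
\cite{CDHS1,LiLin} & none (dimension-free) & global &
 $\gamma^{-7/4}$, $\gamma^{-5/3}$\\
\midrule
Theorem~\ref{thm:global} & iterates in a compact set & global &
 $\gamma^{-1/2-\eta}$\\
Theorem~\ref{thm:rates} & the same, and \eqref{eq:loj} & global &
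 $\lambda^{-1/2-\eta}$, $\delta^{-(2\sigma-1)/2}$\\
\bottomrule
\end{tabularx}
\end{table}

\section{Discussion}\label{sec:discussion}

\subsection{The square-root law beyond the spectrum}

The passage from $\lambda$ to $\sqrt\lambda$ is usually derived by
diagonalizing the relaxation operator at a maximizer. Theorem~\ref{thm:main}
needs neither a maximizer nor a linearization. The only spectral fact it uses
is that the eigenvalues of $\cG$ are at most one. The same speedup therefore
holds on plateaus, along curved ridges and near singular maximizers.

\subsection{Limits and open problems}

Our constants are not explicit, and they may grow very quickly with $d$ and
$1/\eta$. We make no claim about practical running time. The results concern
what momentum achieves without curvature information. In fixed dimension one
can instead estimate $\Iobs$ and take regularized Newton steps \cite{NP}, and
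we do not claim to improve on such methods. Like EM, the accelerator may
approach a stationary point that is not a global maximizer.

We do not know whether the anchor can be dropped from Theorem~\ref{thm:main},
or whether its factor $\log N$ is necessary. Nor do we know whether the secant
rules of \cite{VR,ZAL,Wang} obey the same global law.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:regular} (Regular models)}

Work on a compact neighbourhood of $K$ in $\Theta$, and take $A$ large at the
end. The function $\theta'\mapsto\ell(\theta')-Q(\theta'\mid\theta)$ is
minimized at $\theta'=\theta$ \cite{DLR}. Hence
$\nabla_{\theta'}Q(\theta\mid\theta)=\nabla\ell(\theta)$ and
$\Iobs\preceq\Icom$. The rest of (a) follows from compactness. For a small
fixed $h>0$,
\[
 \ell(T(\theta))-\ell(\theta)
 \ge Q(\theta+h\nabla\ell(\theta)\mid\theta)-Q(\theta\mid\theta)
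 \ge\tfrac h2|\nabla\ell(\theta)|^2,
\]
which is (b).

Put $a=T(\theta)-\theta$. By continuity and compactness, $a\to0$ uniformly as
$\nabla\ell(\theta)\to0$. Expanding the condition
$\nabla_{\theta'}Q(T(\theta)\mid\theta)=0$ gives
$\nabla\ell(\theta)=\Icom(\theta)a+O(|a|^2)$. For small score this implies
$|a|=O(|\nabla\ell(\theta)|)$, and then (c). \qed

\subsection{Proof of Proposition~\ref{prop:tilt} (Transverse fields)}
\label{app:tilt}

\emph{Choice of an obstruction.} Put $m=2^d$, and introduce a parameter $L>0$.
Let $\xi'$ consist of the coefficients of $g$ together with $e_0$ and $L$. Call
$e\in[e_0,1]$ \emph{bad} for $(\xi',u,s)$ if the band
$\{|z|\le5,\ |g_u-s|\le e\}$ contains points $z_1,\dots,z_m$, not necessarily
distinct, for which no vectors $V_1,\dots,V_m$ satisfy
\begin{equation}\label{eq:finite}
 \ip{\nabla g_u(z_i)}{V_i}\ge e,\qquad |V_i|\le L\sqrt e,\qquad
 |V_i-V_j|\le L|z_i-z_j|\qquad\text{for all }i,j.
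\end{equation}
The set $X$ of triples $(\xi',u,s)$ that have a bad value is semialgebraic. On
$X$, choose semialgebraically a bad value $e$ smaller than twice the infimum of
the bad values, together with points $z_1,\dots,z_m$ witnessing it. Define
$h_i$ by
\begin{equation}\label{eq:level}
 g(z_i)-\ip u{z_i}=s+h_i,\qquad\text{so that }|h_i|\le e.
\end{equation}

\emph{Derivatives of the obstruction.} Apply Lemma~\ref{lem:deriv} to the $h_i$
and to the coordinates of the $z_i$ and of the $z_i-z_j$. This gives $\zeta$
and $U(\xi')$. Apply part (i) once more to the coordinates of
\[
 w_i=z_i+\zeta,
\]
and let $\Sigma=\Sigma(\xi',u)$ be the union of the two exceptional sets.

Fix $(\xi',u,s)\in X$ with $u\in U(\xi')$ and $\rho=\dist(s,\Sigma)>0$. Write
$\cD=\nabla_u+\zeta\partial_s$ and $p_i=\partial_sz_i=\partial_sw_i$. Let $P_i$
be the matrix whose $l$-th column is $\cD_lz_i$. For some $C\ge1$,
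\begin{align*}
 |p_i|&\le C|w_i|/\rho, & |p_i-p_j|&\le C|z_i-z_j|/\rho, &
 |\partial_sh_i|&\le Ce/\rho,\\
 \|P_i\|&\le C, & \|P_i-P_j\|&\le C|z_i-z_j|, & |\cD h_i|&\le Ce.
\end{align*}
Since $L$ is one of the coordinates of $\xi'$, both $C$ and the bound on the
size of $\Sigma$ depend only on $d$ and $D$. In particular they do not depend
on $L$.

Applying $\partial_s$ and $\cD$ to \eqref{eq:level} gives
\begin{equation}\label{eq:two}
 \ip{\nabla g_u(z_i)}{p_i}=1+\partial_sh_i,\qquad
 P_i^\top\nabla g_u(z_i)=w_i+\cD h_i.
\end{equation}

\emph{A field on the obstruction.} Suppose that the chosen value satisfies
$e\le\min\{1,\rho\}/(4C^2)$. Then \eqref{eq:two} gives
\begin{equation}\label{eq:half}
 \ip{\nabla g_u(z_i)}{p_i}\ge\tfrac12,\qquad\text{and}\qquad
 \frac{\ip{\nabla g_u(z_i)}{P_iw_i}}{|w_i|^2}\ge1-C\sqrt e\ge\tfrac12
 \quad\text{if }|w_i|\ge\sqrt e.
\end{equation}
Let $\chi(w)$ equal $1$ for $|w|\le\sqrt e$ and $0$ for $|w|\ge2\sqrt e$, and
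let it be affine in $|w|$ in between. Put $\omega(w)=(1-\chi(w))w/|w|^2$, with
$\omega(0)=0$. Then $\Lip(\chi)\le e^{-1/2}$, $|\omega|\le e^{-1/2}$ and
$\Lip(\omega)\le2/e$. Define
\[
 V_i=2e\bigl(\chi(w_i)\,p_i+P_i\,\omega(w_i)\bigr).
\]
By \eqref{eq:half}, $\ip{\nabla g_u(z_i)}{V_i}\ge e$. Since $e\le\rho$,
\[
 |V_i|\le2e\bigl(2C\sqrt e/\rho+C/\sqrt e\bigr)\le6C\sqrt e.
\]

For the Lipschitz bound, note that $w_i-w_j=z_i-z_j$. Unless $\chi$ vanishes at
both points, we may assume that $|w_j|\le2\sqrt e$. Then
\[
 |\chi(w_i)p_i-\chi(w_j)p_j|
 \le|p_i-p_j|+|\chi(w_i)-\chi(w_j)|\,|p_j|\le\frac{3C}\rho|z_i-z_j|.
\]
Also
\[
 |P_i\omega(w_i)-P_j\omega(w_j)|
 \le\Bigl(\frac C{\sqrt e}+\frac{2C}e\Bigr)|z_i-z_j|\le\frac{3C}e|z_i-z_j|.
\]
Hence $|V_i-V_j|\le12C|z_i-z_j|$.

\emph{Conclusion.} Now take $L=12C$. The vectors $V_i$ satisfy
\eqref{eq:finite}, which contradicts the choice of the $z_i$. So the chosen bad
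value exceeds $\min\{1,\rho\}/(4C^2)$. Consequently no
$e\le\min\{1,\rho\}/(8C^2)$ is bad. This is trivially true as well when
$(\xi',u,s)\notin X$.

For such an $e\ge e_0$, apply Theorem~\ref{thm:FS} on the band to the sets
\[
 \Gamma(z)=\{v:\ip{\nabla g_u(z)}v\ge e,\ |v|\le L\sqrt e\}.
\]
This gives \eqref{eq:field} for any $\Lambda$ that is at least $8C^2$, $L$,
$C_dL$ and the bound on the size of $\Sigma$. \qed

\subsection{Proof of Proposition~\ref{prop:flight} (Flight estimate)}
\label{app:flight}

Put $\mu=ct$. Suppose that every $\phi_k\in\Theta$ computed by the flight has
$F(\phi_k)>F(\phi_0)-\mu$. We derive a contradiction for small $c$. Implied
constants depend only on $A_1$ and $\Lambda$. Note that $N\sqrt\mu\le\sqrt c$.
Write
\[
 a_j=v_{j+1}-v_j=S(y_j)-y_j,\qquad\text{so that}\qquad
 y_{j+1}-y_j=v_{j+1}+a_j.
\]
Let $\ip\cdot\cdot_j$ and $\|\cdot\|_j$ be the inner product and norm given by
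$M(y_j)$.

\medskip\noindent\emph{The speed stays small.}
Let $C_1=4\sqrt{A_1}$ and $C_2=7A_1C_1$. We show by induction on $n<N$ that
\begin{equation}\label{eq:induct}
 y_j\in\cB,\qquad |v_j|\le C_1\sqrt\mu,\qquad |\nabla F(y_j)|\le C_2\sqrt\mu
 \qquad(j\le n).
\end{equation}
For $n=0$ we have $y_0=\phi_0$ and $v_0=0$, and the second inequality in
\eqref{eq:regular} gives $|\nabla F(y_0)|^2\le A_1\mu$.

Assume \eqref{eq:induct}. By \eqref{eq:regular},
\begin{equation}\label{eq:force}
 \nabla F(y_j)=-M(y_j)a_j+O(\mu),\qquad a_j=O(\sqrt\mu)\qquad(j\le n).
\end{equation}
In particular $v_{n+1}=O(\sqrt\mu)$. So $\phi_{n+1}$ and
$y_{n+1}=\phi_{n+1}+v_{n+1}$ are within $O(N\sqrt\mu)$ of $\phi_0$, and they
lie in $B$ when $c$ is small. Define the energy
\[
 H_j=F(y_j)+\tfrac12\ip{v_j}{v_{j+1}}_j-\tfrac14\|a_j\|_j^2.
\]
For $j<n$, the trapezoidal rule and \eqref{eq:force} give
\[
 F(y_{j+1})-F(y_j)=-\tfrac12\ip{a_j+a_{j+1}}{v_{j+1}+a_j}_j+O(\mu^{3/2}).
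\]
Here and in $H_{j+1}$, replacing $M(y_{j+1})$ by $M(y_j)$ costs $O(\mu^{3/2})$.
Since $v_{j+2}-v_j=a_j+a_{j+1}$, we obtain
\begin{align*}
 H_{j+1}-H_j
 &=-\tfrac12\ip{a_j+a_{j+1}}{a_j}_j-\tfrac14\|a_{j+1}\|_j^2
   +\tfrac14\|a_j\|_j^2+O(\mu^{3/2})\\
 &=-\tfrac14\|a_j+a_{j+1}\|_j^2+O(\mu^{3/2}).
\end{align*}
As $H_0\le F(\phi_0)$, it follows that $H_n\le F(\phi_0)+O(\sqrt c\,\mu)$.

On the other hand, $\phi_{n+1}=y_n+a_n$ and $\nabla^2F\preceq\frac98M$ give
\[
 F(\phi_{n+1})\le F(y_n)-\tfrac7{16}\|a_n\|_n^2+O(\mu^{3/2}).
\]
Moreover,
\[
 \tfrac3{16}\|v_{n+1}-v_n\|_n^2+\tfrac12\ip{v_n}{v_{n+1}}_n
 \ge\tfrac18\bigl(\|v_n\|_n^2+\|v_{n+1}\|_n^2\bigr).
\]
For small $c$ we conclude that
\[
 F(\phi_{n+1})+\tfrac18\|v_{n+1}\|_n^2\le H_n+O(\mu^{3/2})\le F(\phi_0)+\mu.
\]
Since $F(\phi_{n+1})>F(\phi_0)-\mu$, this gives $|v_{n+1}|\le C_1\sqrt\mu$ and
$|F(\phi_{n+1})-F(\phi_0)|\le\mu$.

For small $c$, \eqref{eq:regular} implies
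$|\nabla F(y_n)|\le2A_1|a_n|\le4A_1C_1\sqrt\mu$. As
$|y_{n+1}-y_n|\le3C_1\sqrt\mu$, we get $|\nabla F(y_{n+1})|\le C_2\sqrt\mu$.
Then $F(y_{n+1})=F(\phi_{n+1})+O(\mu)$, so $y_{n+1}\in\cB$. This completes the
induction. It shows that the flight does not stop early, and its last step
gives $|v_N|\le C_1\sqrt\mu$.

\medskip\noindent\emph{The virial sum.}
Put $W_j=M(y_j)V(y_j)$. Then $W_j=O(N\sqrt t)$. Since $|V|\le\Lambda$, we also
have $W_j-W_{j-1}=O(\sqrt\mu)$. By \eqref{eq:force} and summation by parts,
\begin{align*}
 Nt&\le\sum_{j=0}^{N-1}\ip{\nabla F(y_j)}{V(y_j)}
   =-\sum_{j=0}^{N-1}\ip{v_{j+1}-v_j}{W_j}+O(N\mu)\\
   &=-\ip{v_N}{W_{N-1}}+\sum_{j=1}^{N-1}\ip{v_j}{W_j-W_{j-1}}+O(N\mu)\\
   &=O(N\sqrt{t\mu})+O(N\mu)=O(\sqrt c\,Nt).
\end{align*}
This is false for small $c$. \qed

\subsection{Proof of Theorem~\ref{thm:main} (Global square-root law)}

Throughout, $N_0$ is taken sufficiently large.

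\medskip\noindent\emph{Reduction to a polynomial.}
Put $r=\eps N^2\le N^{-\eta}$ and $\Delta=\eps^2N^2=r^2/N^2$. In the coordinate
$z=(\theta-\theta_0)/r$, the function $(F+\ell(\theta_0))/\Delta$ becomes
\[
 \Phi(z)=\frac{\ell(\theta_0)-\ell(\theta_0+rz)}\Delta+\frac{|z-u|^2}2.
\]
Let $D=\lceil5/\eta\rceil+1$. Let $g$ be the Taylor polynomial of degree $D$ at
$z=0$ of
\[
 \frac{\ell(\theta_0)-\ell(\theta_0+rz)}\Delta+\frac{|z|^2}2.
\]
It does not depend on $u$. On $\{|z|\le5\}$,
\begin{equation}\label{eq:taylor}
 \bigl\|\Phi-\tfrac12|u|^2-g_u\bigr\|_{C^1}
 \le Cr^{D+1}/\Delta=CN^2r^{D-1}\le CN^{-3}.
\end{equation}
Apply Proposition~\ref{prop:tilt} to $g$ with $e_0=N^{-2}$. With probability at
least $1/2$, the tilt $u$ lies in the set it provides. Fix such a $u$ and its
set $\Sigma$. Suppose that no point visited during the first $J$ flights
satisfies \eqref{eq:gain} or \eqref{eq:stat}. It suffices to show that
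$J\le C\log N$.

\medskip\noindent\emph{The flights start near $\theta_0$.}
Let $z$ be the starting point of one of these flights. Flights do not increase
$F$, so $\Phi(z)\le\Phi(0)\le1/2$. Since \eqref{eq:gain} fails, the first term
of $\Phi(z)$ exceeds $-1$. Hence $|z-u|^2<3$, and
\begin{equation}\label{eq:start}
 |z|<3,\qquad -1<\Phi(z)\le\tfrac12.
\end{equation}

\medskip\noindent\emph{The steps are regular.}
Put $M=\Icom$. On $K'$ we have $\nabla^2F=\Iobs+N^{-2}I\preceq\frac98M$, so
hypothesis (a) of Proposition~\ref{prop:flight} holds there for a constant
$A_1$. Since $T(\theta_0)$ fails \eqref{eq:gain}, Assumption~\ref{ass:step}(b)
gives $|\nabla\ell(\theta_0)|^2\le A\Delta$. So $\nabla\ell$ and $\nabla F$ are
$O(r)$ on $\{|z|\le4\}$.

Let $y$ be a visited point with $|z|\le4$ and $\Phi(z)\le1$. Then
$|y-\theta_0|\le4r\le1/A$ and $\ell(y)\ge\ell(\theta_0)-\Delta$. Because both
\eqref{eq:gain} and \eqref{eq:stat} fail, $|\nabla\ell(y)|>10\eps$. Also
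$|\nabla F(y)+\nabla\ell(y)|=|y-b|/N^2\le5\eps$. Therefore
\begin{equation}\label{eq:slope}
 |\nabla F(y)|\ge\tfrac12|\nabla\ell(y)|>5\eps.
\end{equation}
By \eqref{eq:FS} and Assumption~\ref{ass:step}(c),
\[
 |S(y)-y+M^{-1}\nabla F(y)|=|T(y)-y-M^{-1}\nabla\ell(y)|
 \le4A|\nabla F(y)|^2,
\]
where $M$ is evaluated at $y$. In particular $S(y)-y=O(r)$, so the segment from
$y$ to $S(y)$ lies in $K'$. Taylor's formula gives
\[
 F(S(y))\le F(y)-\tfrac7{16}\ip{\nabla F(y)}{M^{-1}\nabla F(y)}
 +O(|\nabla F(y)|^3).
\]
Since $\nabla F(y)=O(r)$ is small, \eqref{eq:regular} holds at $y$, after
enlarging $A_1$.

\medskip\noindent\emph{Progress of one flight.}
Consider a flight that starts at $z$, and put
\[
 s=\Phi(z)-\tfrac12|u|^2,\qquad e=\Lambda^{-1}\min\{1,\dist(s,\Sigma)\}.
\]
By \eqref{eq:regular} and \eqref{eq:slope}, its first step lowers $F$ by at
least $c\eps^2$. So it lowers $s$ by at least $cN^{-2}$.

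Suppose now that $e\ge N^{-2}$, and put $t=\Delta e/2$. Then
$N\sqrt t=r\sqrt{e/2}\le r$. By \eqref{eq:start}, the set $\cB$ of
Proposition~\ref{prop:flight} lies in $\{|z|\le4,\ \Phi\le1\}$, so hypothesis
(b) holds. By \eqref{eq:taylor}, $\cB$ lies in the band $\{|g_u-s|\le e\}$. The
field $V$ of Proposition~\ref{prop:tilt} satisfies
\[
 \ip{\nabla\Phi}V\ge e-CN^{-3}\Lambda\sqrt e\ge e/2
\]
there. So the field $\widetilde V(\theta_0+rz)=rV(z)$ satisfies
\[
 \ip{\nabla F}{\widetilde V}\ge t,\qquad
 |\widetilde V|\le\Lambda r\sqrt e\le2\Lambda N\sqrt t,\qquad
 \Lip(\widetilde V)\le\Lambda
\]
on $\cB$. By Proposition~\ref{prop:flight}, the flight lowers $F$ by at least
$ct$.

In both cases, each of the $J$ flights lowers $s$ by at least
\begin{equation}\label{eq:drop}
 c\,\max\bigl\{N^{-2},\ \min\{1,\dist(s,\Sigma)\}\bigr\}.
\end{equation}

\medskip\noindent\emph{Counting the flights.}
For $j\ge0$, the levels within $2^{-j}$ of $\Sigma$ are covered by at most
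$\Lambda$ intervals of length $2^{1-j}$. By \eqref{eq:drop}, at most $C$
flights start with $2^{-j-1}<\dist(s,\Sigma)\le2^{-j}$. In the same way, at
most $C$ flights start with $\dist(s,\Sigma)\le N^{-2}$. By \eqref{eq:start},
at most $C$ flights start with $\dist(s,\Sigma)>1$. Summing over
$0\le j\le2\log_2N$ gives $J\le C\log N$. \qed

\end{document}
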